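# One Cycle and One Identity: A Short Proof That the Causal Zig-Zag Sampler Is Ergodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Zig-Zag sampler of Schauer and Wienöbst is a non-reversible Markov jump process on Markov equivalence classes of directed acyclic graphs (DAGs). Their main theorem says that it is irreducible and converges to any prescribed positive target. We give a shorter proof. Irreducibility comes from one explicit cycle: build a complete DAG edge by edge, then take it apart in reverse order. Stationarity comes from the identity $p+(q-p)^+=q+(p-q)^+$. The original proof imports the fact that the Insert and Delete operators of greedy equivalence search undo each other. We derive this from the definitions as well.

**Keywords:** MCMC; Causal Discovery; Markov Equivalence Classes; Lifting; Ergodicity.

## 1. Introduction

Different DAGs can encode the same conditional independencies. Bayesian structure learning from observational data therefore leads naturally to a distribution $\pi$ on Markov equivalence classes (MECs) of DAGs. Schauer and Wienöbst (2023) sample from $\pi$ with a process that carries a direction. It inserts edges while the direction is $+1$ and deletes edges while it is $-1$, using the operators of Chickering (2002). Their Theorem 4, restated as Theorem 4 below, shows that this *Causal Zig-Zag* sampler is correct.

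Their proof has three parts. A lemma quoted from the literature says that the operators are mutually inverse. Stationarity is obtained by proving a general criterion for skew-balanced processes and checking its three hypotheses. For irreducibility, they climb until a change of direction becomes possible and descend to the empty graph. They then repeat this from the mirror state and reverse the second path by skew balance.

This note makes two contributions.

1. We replace the last two parts by one identity and one cycle (section 5). The skew-balance criterion, the search for a turning point and the path reversal are no longer needed.
2. We prove what is needed of the first part directly (section 4). The argument uses neither the validity criteria for the operators, nor chordal graphs, nor covered edge reversals.

As an illustration, here is the cycle for the class of $x\to z\leftarrow y$ on three vertices. We write $\mathbf 0$ for the empty graph, $\triangle$ for the complete graph, and the direction as a superscript.

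$$
\begin{array}{ccccccc}
\mathbf 0^{+1}&\Longrightarrow&(x-z)^{+1}&\Longrightarrow&(x\to z\leftarrow y)^{+1}&\Longrightarrow&\triangle^{+1}\\
\Uparrow&&&&&&\Downarrow\\
\mathbf 0^{-1}&\Longleftarrow&(x-z)^{-1}&\Longleftarrow&(x\to z\leftarrow y)^{-1}&\Longleftarrow&\triangle^{-1}
\end{array}
$$

Both turns have positive rate for every target, because at these two states the sampler cannot continue in its current direction.

## 2. Related work

Samplers with a direction variable were studied by Gustafson (1998) and by Diaconis, Holmes and Neal (2000), whose lifting of a path to a cycle is the picture above. The positive-part rate for changing direction, and the calculation showing that it balances inflow and outflow, go back to Turitsyn, Chertkov and Vucelja (2011). Our stationarity step is that calculation, and we claim no novelty for it. Power and Goldman (2019) combine such rates with the balancing functions of Zanella (2020). Jansson et al. (2025) prove stationarity on general state spaces through skew balance. Gagnon and Maire (2024) compare lifted and reversible samplers on partially ordered sets, assuming irreducibility. Barboni, Grazzi and Zanella (2026) prove ergodicity for related dynamics by using momentum refreshment, which the Causal Zig-Zag does not have.

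On the graphical side, the correspondence between the operators and single-edge changes of DAGs is due to Chickering (2002). Zhou and Chang (2023) use it for reversible sampling. Our Lemma 2 is a form of the known fact that the graph representing a MEC has no triangle with exactly one directed edge (Chickering, 1995; see also Andersson, Madigan and Perlman, 1997). So both lemmas of section 4 are known, and we contribute only short proofs. Removing sinks one at a time is a device of Dor and Tarsi (1992).

We know of no proof of the full theorem other than that of Schauer and Wienöbst. We keep their use of the empty graph as a base point.

## 3. Preliminaries

**Graphs and notation.** Graphs have $n$ labelled vertices and may contain arrows $x\to y$ and undirected edges $x-y$. The *skeleton* of a graph is its set of adjacent pairs. A *v-structure* is a configuration $x\to z\leftarrow y$ with $x$ and $y$ non-adjacent. Its *head* is $z$ and its *tails* are $x$ and $y$. A *sink* of a DAG is a vertex with no outgoing arrow, and every DAG has one. We write $u^+=\max(u,0)$.

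**Markov equivalence classes.** Two DAGs are *equivalent* if they have the same skeleton and v-structures (Verma and Pearl, 1990). Let $\mathcal M_n$ be the set of classes and $[G]$ the class of $G$. We identify a class with its *CPDAG*. This graph has the common skeleton, and an edge is directed exactly when all members direct it the same way. The *completion* of a graph $P$ is the class with the skeleton and v-structures of $P$, if there is one. The following is immediate.

> $(\ast)$ Suppose $P$ has the skeleton of a DAG $G$, all arrows of $P$ belong to $G$, and all v-structures of $G$ appear in $P$. Then the completion of $P$ is $[G]$.

The CPDAG of $G$ itself has these three properties.

**Markov jump processes.** A jump process $Z$ on a finite set $S$ is given by rates $\lambda(a\curvearrowright b)\ge0$, with $\lambda(a\curvearrowright a)=0$. Put $\Lambda(a)=\sum_b\lambda(a\curvearrowright b)$. Like the original proof, we use the basic convergence theorem for finite chains (Norris, 1997, chapter 3). Appendix A recalls its proof.

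**Proposition 1.** *Suppose that every state can be reached from every other by jumps of positive rate, and that a probability distribution $\mu$ satisfies*

$$
\sum_{a\in S}\mu\{a\}\,\lambda(a\curvearrowright b)=\mu\{b\}\,\Lambda(b)\qquad\text{for all } b\in S. \tag{1}
$$

*Then $\mu$ is the unique stationary distribution. For all $a,b\in S$, the probability $\mathrm P(Z_t=b\mid Z_s=a)$ is positive when $t>s$ and tends to $\mu\{b\}$ as $t\to\infty$.*

**Operators for Markov equivalence classes.** Chickering's two operators act on CPDAGs as follows.

- $\operatorname{Insert}(\gamma,x,y,T)$ takes non-adjacent $x,y$ and a set $T$ of vertices $t$ that have $t-y$ and are not adjacent to $x$. It adds $x\to y$ and orients $t\to y$ for $t\in T$.
- $\operatorname{Delete}(\eta,x,y,H)$ takes an edge $x\to y$ or $x-y$ and a set $H$ of vertices $h$ that have $y-h$ and are adjacent to $x$. It removes that edge. For $h\in H$ it orients $y\to h$, and also $x\to h$ if this edge was undirected.

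The result is then completed, and the operation is *valid* if the completion exists. A move between two classes is *local* if some member of one is obtained from some member of the other by adding one arrow. Following Schauer and Wienöbst, $\operatorname{Insert}(\gamma)$ and $\operatorname{Delete}(\gamma)$ denote the sets of classes reached from $\gamma$ by a valid local operation of the respective kind.

## 4. Local moves on Markov equivalence classes

We show that every single-arrow change of a DAG is realised by the operators. For deletions this needs one fact about triangles.

**Lemma 2.** *If a DAG $G$ contains $x\to y\to h$ and an equivalent DAG $F$ contains $h\to x$, then some DAG in their class contains $h\to y$.*

*Proof.* We use induction on the number of vertices. We may assume $y\to h$ in $F$, so $y$ is a sink of neither DAG.

Suppose one of the two DAGs has a sink $v\notin\{x,h\}$. Remove $v$ from both, which leaves them equivalent, and apply the induction hypothesis. Put $v$ back into the resulting DAG as a sink. This restores the skeleton and exactly the v-structures involving $v$, so we are done.

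Otherwise $h$ is a sink of $G$ and $x$ is a sink of $F$. Hence neither is a tail of a v-structure of the class. A third vertex $w$ adjacent to only one of them would give a v-structure $w\to h\leftarrow x$ in $G$ or $w\to x\leftarrow h$ in $F$, which is impossible. So exchanging the labels $x$ and $h$ preserves the skeleton. It also preserves the set of v-structures, since each of $x,h$ is the head of one for every non-adjacent pair of vertices adjacent to it. The exchange therefore turns $G$ into an equivalent DAG containing $h\to y$. ∎

**Lemma 3.** *For $\gamma,\eta\in\mathcal M_n$ the following are equivalent:*

*(a) $\eta\in\operatorname{Insert}(\gamma)$;*

*(b) $\gamma\in\operatorname{Delete}(\eta)$;*

*(c) some $G'\in\eta$ is obtained from some $G\in\gamma$ by adding one arrow.*

*Proof.* Each of (a) and (b) implies (c), because the move is local and $\eta$ has more edges than $\gamma$. Now assume (c), with added arrow $x\to y$, and put

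$$
\begin{aligned}
T&=\{t:\ t-y \text{ in }\gamma,\text{ and } x\to y\leftarrow t\text{ is a v-structure of }G'\},\\
H&=\{h:\ y-h \text{ in }\eta,\text{ and } x\to h\leftarrow y\text{ is a v-structure of }G\}.
\end{aligned}
$$

Before completion, $\operatorname{Insert}(\gamma,x,y,T)$ has the skeleton of $G'$ and only arrows of $G'$. The v-structures that $G'$ shares with $G$ already appear in $\gamma$. Any other has the form $x\to y\leftarrow t$, and then either $t\in T$ or $t\to y$ in $\gamma$. By $(\ast)$ the completion is $\eta$, which proves (a).

Likewise, before completion, $\operatorname{Delete}(\eta,x,y,H)$ has the skeleton of $G$ and only arrows of $G$. The v-structures that $G$ shares with $G'$ already appear in $\eta$. Any other has the form $x\to h\leftarrow y$, and the operator creates it if $h\in H$. If $h\notin H$, every member of $\eta$ contains $y\to h$. By Lemma 2 applied to $G'$, every member then contains $x\to h$, so both arrows are already in $\eta$. By $(\ast)$ the completion is $\gamma$, which proves (b). ∎

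## 5. The Causal Zig-Zag sampler

Let $n\ge2$ and let $\pi$ be a strictly positive probability distribution on $\mathcal M_n$. Let $g$ be a *balancing function*, so that $g(u)=u\,g(1/u)>0$ for all $u>0$. Then $r(\gamma,\eta)=g(\pi\{\eta\}/\pi\{\gamma\})$ is positive and satisfies

$$
\pi\{\gamma\}\,r(\gamma,\eta)=\pi\{\eta\}\,r(\eta,\gamma). \tag{2}
$$

Write $N_{+1}(\gamma)=\operatorname{Insert}(\gamma)$ and $N_{-1}(\gamma)=\operatorname{Delete}(\gamma)$, and put $R_d(\gamma)=\sum_{\eta\in N_d(\gamma)}r(\gamma,\eta)$. The sampler $Z$ has states $\gamma^d=(\gamma,d)$ in $S=\mathcal M_n\times\{-1,+1\}$ and rates

$$
\lambda(\gamma^d\curvearrowright\eta^d)=r(\gamma,\eta)\quad\text{for }\eta\in N_d(\gamma),
\qquad
\lambda(\gamma^d\curvearrowright\gamma^{-d})=\bigl(R_{-d}(\gamma)-R_d(\gamma)\bigr)^+ .
$$

All other rates are zero.

The original statement leaves the conditions $n\ge2$ and $g>0$ implicit, but its proof uses both and neither can be dropped. All rates vanish if $n=1$. They also vanish if $n=2$ and the ratio of the two target probabilities is a zero of $g$.

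**Theorem 4** (Schauer and Wienöbst, 2023). *The process $Z$ is irreducible, with $\mathrm P(Z_t=b\mid Z_s=a)>0$ for all $a,b\in S$ and $t>s$. Its unique stationary distribution is $\tilde\pi\{\gamma^d\}=\pi\{\gamma\}/2$, and*

$$
\lim_{t\to\infty}\mathrm P(Z_t=\gamma^d\mid Z_s=a)=\pi\{\gamma\}/2\qquad\text{for all }a,\gamma^d\in S.
$$

*Proof.* We check the two hypotheses of Proposition 1.

*The cycle.* Given $\gamma$, take $G\in\gamma$ and extend it to a complete DAG along a topological order. List the $m=\binom n2$ arrows of this DAG, starting with those of $G$. Let $\gamma_k$ be the class of the DAG formed by the first $k$ arrows, and consider

$$
\gamma_0^{+1}\curvearrowright\gamma_1^{+1}\curvearrowright\cdots\curvearrowright\gamma_m^{+1}\curvearrowright\gamma_m^{-1}\curvearrowright\cdots\curvearrowright\gamma_1^{-1}\curvearrowright\gamma_0^{-1}\curvearrowright\gamma_0^{+1}.
$$

The insertions and deletions have positive rate by Lemma 3. So do the two turns, because $R_{+1}(\gamma_m)=0<R_{-1}(\gamma_m)$ and $R_{-1}(\gamma_0)=0<R_{+1}(\gamma_0)$. The cycle contains $\gamma^{+1}$, $\gamma^{-1}$ and the fixed state $\gamma_0^{+1}=\mathbf 0^{+1}$. Hence all states communicate.

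*The identity.* Fix $\gamma^d$ and put $p=R_d(\gamma)$ and $q=R_{-d}(\gamma)$. By Lemma 3, the jumps into $\gamma^d$ come from the states $\eta^d$ with $\eta\in N_{-d}(\gamma)$, and from $\gamma^{-d}$. By (2), the former contribute $q\,\pi\{\gamma\}/2$ to the left side of (1). Therefore

$$
\sum_{a\in S}\tilde\pi\{a\}\,\lambda(a\curvearrowright\gamma^d)
=\frac{\pi\{\gamma\}}2\bigl[q+(p-q)^+\bigr]
=\frac{\pi\{\gamma\}}2\bigl[p+(q-p)^+\bigr]
=\tilde\pi\{\gamma^d\}\,\Lambda(\gamma^d),
$$

since both brackets equal $\max(p,q)$. ∎

The proof uses only that $r$ is positive and satisfies (2). It therefore also covers the variant in which certain moves and their reverses both have their rates doubled, as in the implementation of Schauer and Wienöbst.

## 6. Conclusions

The Causal Zig-Zag sampler is correct for two reasons. Every class lies on a chain of insertions from the empty graph to the complete graph, and the direction variable closes this chain into a cycle. At every state, the rate for changing direction raises both inflow and outflow to the larger of the two directional flows. Like the original theorem, this is a qualitative statement, and it does not quantify the gain in mixing time observed in experiments.

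## Appendix A. Remaining proof

*Proof of Proposition 1.* This is Doeblin's classical argument. Let $Q$ be the matrix with off-diagonal entries $\lambda(a\curvearrowright b)$ and diagonal entries $-\Lambda(a)$. The transition matrices are $P_t=e^{tQ}$. Equation (1) says that $\mu Q=0$, so $\mu P_t=\mu$.

For $L>\max_a\Lambda(a)$, the matrix $Q+LI$ is non-negative. By the reachability assumption, each entry is positive in some power of this matrix. Hence all entries of $P_t=e^{-Lt}e^{t(Q+LI)}$ are positive for $t>0$.

Choose $\varepsilon\in(0,1)$ smaller than every entry of $P_1$. Then $P_1(a,b)=\varepsilon\mu\{b\}+(1-\varepsilon)K(a,b)$ for a stochastic matrix $K$. For any distribution $\nu$ we get $(\nu-\mu)P_1=(1-\varepsilon)(\nu-\mu)K$. Stochastic matrices do not increase the $\ell^1$ norm of row vectors, so iterating gives

$$
\|\nu P_t-\mu\|_1\le 2(1-\varepsilon)^{\lfloor t\rfloor}.
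$$

This proves convergence. Taking $\nu$ stationary proves uniqueness. ∎
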